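# Testing for Cointegration after the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stationary the lasso makes the residuals of a spurious regression look. For $n$ observations on Gaussian random walks, the Dickey–Fuller likelihood ratio of the lasso residuals is close to $2n\ln(1+\hat s/n)$, where $\hat s$ is the number of selected regressors. The error bound holds in finite samples and does not involve the number of candidates, their covariance or the penalty. When $\hat s$ grows, the statistic is asymptotically normal with variance $4\hat s$, as it is for least squares on $\hat s$ regressors fixed in advance. An Engle–Granger test that ignores the selection step therefore has asymptotically exact size, however many series were searched. We also locate the point at which a residual-based information criterion breaks down, and correct it.

*Keywords:* Cointegration, Lasso, Spurious Regression, Post-Selection Inference.

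JEL: C12, C32, C52.

## 1. Introduction

Evidence of a long-run relationship is usually sought in the residuals of a regression in levels (Engle and Granger (1987)). Fitting makes these residuals look more stationary than the true errors, which is why the critical values of Phillips and Ouliaris (1990) increase with the number of regressors. When the regressors have themselves been picked from a large pool, one expects to pay a further price for the search.

Gonzalo and Pitarakis (2025), henceforth GP, select regressors with the adaptive lasso. They then choose between a unit root and a stationary model for the residuals with an information criterion. With a fixed number $p$ of candidates, their criterion needs no adjustment for the number of fitted covariates. Their simulations nevertheless call for a larger penalty and for a cap on the model size that grows like $\ln p$. This raises the question studied here. How much spurious stationarity does the lasso create, and how much of it is due to searching rather than fitting?

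We find that the search costs nothing to the order that matters for testing. Each selected regressor adds about two units to the Dickey–Fuller likelihood ratio, whether it was chosen from a hundred candidates or from exponentially many. The Gaussian fluctuations around this value are also those of least squares with no selection. This is a property of the lasso: under unrestricted search, a single regressor can make the statistic arbitrarily large.

The argument rests on an exact formula for the joint law of the normalised residuals and the model size. The candidates enter this formula through one unknown factor, which does not depend on how the data are correlated over time. We never compute that factor. We eliminate it by comparing the actual regression with artificial ones that have other temporal covariances.

This work connects two literatures. Phillips (2002) showed that unit root statistics diverge, and become normal after recentring, as deterministic trends are added to a regression. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) treat system-wide cointegration tests with $p$ proportional to $n$ and no selection. Smeekes and Wijler (2021), Mei and Shi (2024) and Chen, Liao, Mei and Shi (2026) analyse penalised regressions on integrated series when the error is stationary.

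In statistics, Zou, Hastie and Tibshirani (2007) identified $\hat s$ as an unbiased estimate of the lasso's degrees of freedom. Bellec and Zhang (2021) and Celentano, Montanari and Wei (2023) give precise results for independent observations. The closest results for dependent observations are first-order limits with $p$ proportional to $n$, due to Alrashdi et al. (2020) for the lasso and to Atanasov, Zavatone-Veth and Pehlevan (2024) for ridge regression. Our parameter $\kappa$ below plays the role of a renormalised ridge in the latter paper. Changing variables through the optimality conditions follows Zhou (2014) and the Kac–Rice approach of Taylor, Loftus and Tibshirani (2016). We know of no earlier null distribution theory for a unit root statistic after lasso selection from an unrestricted pool.

Section 2 sets out the model and Section 3 states the results. Section 4 discusses their use and Section 5 concludes. Proofs are in the appendix.

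## 2. Theoretical Framework

For $t=1,\dots,n$ let
$$
y_t=\beta_0+\mathbf x_t'\beta+z_t,\qquad \mathbf x_t=\mathbf x_{t-1}+\mathbf v_t,\qquad z_t=\rho z_{t-1}+\varepsilon_t ,\tag{1}
$$
where $\mathbf x_t\in\mathbb R^p$ and the vectors $(\varepsilon_t,\mathbf v_t')'$ are i.i.d. centred Gaussian with a nonsingular covariance. The regression is cointegrating if $|\rho|<1$ and spurious if $\rho=1$. In the spurious case $(\Delta y_t,\Delta\mathbf x_t')'$ is i.i.d. $N(0,\Sigma)$ for some $\Sigma\succ0$.

We place no restriction on $p$, on $\beta$ or on the conditioning of $\Sigma$. The regressors may be endogenous and may far outnumber the observations. Our assumptions on the shocks are stronger than those of GP, who allow linear processes but keep $p$ fixed.

## 3. Estimation and Testing

The first stage is the weighted lasso with an unpenalised intercept,
$$
(\hat\beta_0,\hat\beta)=\arg\min\Big\{\sum_{t=1}^n(y_t-\beta_0-\mathbf x_t'\beta)^2+\lambda\sum_{j=1}^pw_j|\beta_j|\Big\}.\tag{2}
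$$
Here $\lambda>0$, and the weights $w_j>0$ are fixed or independent of the sample. This covers the plain lasso and the adaptive lasso with weights from an independent sample. Weights computed from the same sample are taken up in Proposition 4. We write $\hat z_t$ for the residuals and $\hat s$ for the number of nonzero slopes.

The second stage compares, over $t=2,\dots,n$,
$$
\mathcal M_0:\ \Delta\hat z_t=\mu+\epsilon_t,\qquad\qquad \mathcal M_1:\ \Delta\hat z_t=\mu+\phi\hat z_{t-1}+\epsilon_t .
$$
With residual variances $\bar\sigma_0^2$ and $\bar\sigma_1^2$, define
$$
LR=n\ln(\bar\sigma_0^2/\bar\sigma_1^2),\qquad B_n(s)=2n\ln(1+s/n).
$$
The criterion of GP selects $\mathcal M_1$, and so reports cointegration, when $LR>c_n$, where $c_n\to\infty$ and $c_n/n\to0$.

### 3.1 Theoretical Properties

#### 3.1.1 The amount of spurious stationarity

**Proposition 1.** *Let $\rho=1$. There is a universal constant $C$ such that, for all $n,p,\Sigma,\lambda,w$ and all $1\le r\le n/C$,*
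$$
P\Big(|LR-B_n(\hat s)|>C\Big\{\sqrt{\hat s\,(r+\ln(1+\hat s))}+r\Big\}\Big)\le Ce^{-r}.
$$

The bound covers every model size from the empty model to the saturated one. It says that $\bar\sigma_0/\bar\sigma_1$ is close to $1+\hat s/n$, and that $LR$ is close to $2\hat s$ when $\hat s$ is large but small relative to $n$. The proof shows that the residuals resemble a random walk from which a smooth trend with $\hat s$ effective degrees of freedom has been removed.

**Remark 1.** No such bound holds for arbitrary selection rules. Take independent walks and let $n\to\infty$, then $p\to\infty$. Some candidate then follows the limiting path of $y$ uniformly closely. Regressing on it leaves a residual that is uniformly small but whose quadratic variation is not. The largest $LR$ over regressions with *one* regressor therefore diverges.

#### 3.1.2 The null distribution

Let $cv_\alpha(n,s)$ be the upper $\alpha$ quantile of $LR$ when $\rho=1$ and the first stage is least squares on $s$ regressors fixed in advance. This is the Engle–Granger critical value on the likelihood ratio scale, and it does not depend on $\Sigma$.

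**Proposition 2.** *Let $\rho=1$ and $n\to\infty$. Let $p,\Sigma,\lambda,w$ vary with $n$ in any way such that $\hat s\to\infty$ and $\hat s\ln n/n\to0$ in probability. Then*

*(i)* $\ \dfrac{LR-B_n(\hat s)}{2\sqrt{\hat s}}\Rightarrow N(0,1)$;

*(ii)* $\ P\big(LR>cv_\alpha(n,\hat s)\big)\to\alpha$ *for every $\alpha\in(0,1)$.*

The Dickey–Fuller $t$-ratio has square $(n-3)(e^{LR/n}-1)$ and is negative with probability tending to one. Part (ii) therefore also applies to the usual $t$-test. Although the regressors were selected because they fit $y$, one may use the critical value for $\hat s$ regressors as if they had been given.

**Remark 2.** We do not assume that $\hat s$ concentrates around a deterministic sequence. The conditions on $\hat s$ are compatible with $p\gg n$. For example, they hold when $\Sigma=I$, $w_j=1$, $\lambda=n^{19/10}$ and $2n\le p\le e^n$ (see Remark A1).

#### 3.1.3 Model selection in the second stage

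**Proposition 3.** *Let $\lambda$ be chosen by any data-dependent rule from a deterministic grid $\Lambda_n$. Suppose that $c_n\to\infty$, $c_n/n\to0$ and $\ln|\Lambda_n|=o(c_n)$. Fix $\epsilon\in(0,1)$. The following hold with probability tending to one, for any sequence $p$.*

*(i) If $\rho=1$, the rule $LR>c_n$ selects $\mathcal M_0$ whenever $\hat s\le(1-\epsilon)c_n/2$. It wrongly selects $\mathcal M_1$ whenever $\hat s\ge(1+\epsilon)c_n/2$.*

*(ii) If $\rho=1$, the corrected rule $LR>c_n+(2+\epsilon)\hat s$ selects $\mathcal M_0$.*

*(iii) Let $|\rho|<1$ and the law of $z_t$ be fixed. If $\hat s=o_p(n)$ and $\sum_t(\hat z_t-z_t)^2=o_p(n)$, the corrected rule selects $\mathcal M_1$.*

The same threshold applies to the estimator of GP when its penalty is small.

**Proposition 4.** *Let $\rho=1$ and $w_j=1/|\tilde\beta_j|$, where $\tilde\beta$ is the least squares estimator from the same sample. Let $\sigma_*^2$ be the variance of $\Delta y_t$ given $\Delta\mathbf x_t$. If $p\to\infty$, $p\le n/2$ and $\lambda p=o(n\sigma_*^2)$, then $LR/B_n(p)\to1$ in probability.*

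In this regime the uncorrected criterion with $c_n=c\ln n$ reports cointegration with probability tending to one once $p\ge(1+\epsilon)(c/2)\ln n$.

## 4. Implementation

***Testing.*** With a penalty fixed in advance, compute the Dickey–Fuller statistic on the lasso residuals and use the Engle–Granger critical value for $\hat s$ regressors and $n$ observations. The residuals must be those of (2). Our results do not cover a least squares refit on the selected regressors.

***Tuning.*** With a penalty chosen by BIC or cross-validation over a deterministic grid, use the corrected rule of Proposition 3. It adds slightly more than two units per selected regressor and needs no cap.

***Capping.*** If the uncorrected rule is kept and model size is limited by raising $\lambda$, the limit should lie below $c_n/2$. The number of candidates plays no role in this choice.

## 5. Summary and Conclusions

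In a spurious regression, the Dickey–Fuller statistic of the lasso residuals is governed by the number of regressors selected and not by the number searched. We proved this in finite samples and at the level of the limiting distribution.

Several cases remain open. We have not treated non-Gaussian or serially correlated shocks, cointegration among the regressors, or in-sample adaptive weights beyond Proposition 4. Exact size is established only for growing $\hat s$ and a penalty that does not depend on the sample. We report no simulations.

## APPENDIX: PROOFS

**Notation.** Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. For $K=\mathrm{diag}(\mu_1,\dots,\mu_d)$, put $\mu_J=\prod_{i\in J}\mu_i$ and $e_l(K)=\sum_{|J|=l}\mu_J$. The standard normal density in any dimension is $\varphi$, and $\varphi_V$ is the $N(0,V)$ density.

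**Reduction to a weighted regression.** For $1\le i\le n-1$ let
$$
\psi_i(t)=\sqrt{2/n}\,\cos\{\pi i(t-\tfrac12)/n\},\qquad \nu_i=4\sin^2(\pi i/2n).
$$
The $\psi_i$ form an orthonormal basis of the sequences with mean zero, and the $\Delta\psi_i/\sqrt{\nu_i}$ form an orthonormal basis of $\mathbb R^{n-1}$. Under $\rho=1$ the demeaned vector $(y_t,\mathbf x_t')$ therefore equals $\sum_i\nu_i^{-1/2}\psi_i(t)G_i$, where the rows $G_i$ of a matrix $G$ are i.i.d. $N(0,\Sigma)$. With $b=(1,-\beta')'$ and $\bar w_j=\lambda w_j/2$, problem (2) becomes
$$
\hat b=\arg\min_{b_0=1}\Big\{b'Mb+2\sum_{j=1}^p\bar w_j|b_j|\Big\},\qquad M=G'KG,\tag{A1}
$$
for $K=K_n:=\mathrm{diag}(1/\nu_i)$.

We study (A1) for any number $d$ of rows and any diagonal $K\succ0$, and write $P_K$ for the resulting law. Set
$$
\sigma^2=\hat b'\Sigma\hat b,\qquad u=G\hat b/\sigma,\qquad a_k=\sum_i\mu_i^ku_i^2\ \ (k=0,1,2),\qquad a=(a_1,a_2).
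$$
For $K=K_n$, the normalised residual $\bar z=\hat z/\sigma=\sum_i\sqrt{\mu_i}\,u_i\psi_i$ satisfies $\|\bar z\|^2=a_1$ and $\|\Delta\bar z\|^2=a_0$.

Since the design has a density, the solution is almost surely unique and its active columns are linearly independent (Tibshirani (2013)). The inactive optimality conditions are almost surely strict, because each column has a density given the others. Small changes in $\bar w$ thus leave the support unchanged and move $\hat b$ continuously. By an arbitrarily small independent perturbation at each $n$, we may assume that $\bar w$ is random with a Lebesgue density. Letting $\lambda\downarrow0$ extends all conclusions to least squares with $p\le n-3$.

**Preliminary Lemmas.** Define
$$
D_{l,1}=\sum_{|J|=l}\mu_J\sum_{i\in J}\mu_iu_i^2,\qquad 
D_{l,2}=\sum_{|J|=l}\mu_J\sum_{i<k;\ i,k\in J}(\mu_i-\mu_k)^2u_i^2u_k^2 .
$$

**Lemma A1 (Exact law).** *On an enlarged probability space there are labels $l\in\{\hat s,\hat s+1\}$, $l\ge1$, and $h\in\{1,2\}$ such that*
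$$
P_K(l,h,du)=\varphi(u)\,D_{l,h}\,F_{l,h}(a)\,du ,
$$
*where the functions $F_{l,h}\ge0$ depend neither on $d$ nor on $K$.*

*Proof.* The vector $b$ with active set $S$ solves (A1) if and only if $\bar w_j=-\mathrm{sgn}(b_j)(Mb)_j$ on $S$ and $|(Mb)_j|\le\bar w_j$ for the other slopes. For fixed $G$, change variables from $\bar w_S$ to $b_S$ within each orthant. The Jacobian is $\det M_{SS}$. Hence, for any $\Phi\ge0$,
$$
E[\Phi(u);\hat S=S]=\int E\big[\Phi(Gb/\sigma_b)\,\det M_{SS}\;\Theta_S(b,Mb)\big]\,db_S ,\tag{A2}
$$
where $\sigma_b^2=b'\Sigma b$ and $\Theta_S\ge0$ depends only on the density of $\bar w$.

Fix $b$, and now write $u=Gb/\sigma_b\sim N(0,I)$ and $v=\Sigma b/\sigma_b$. Then $G=uv'+H$, where $H$ is independent of $u$ and has i.i.d. rows with covariance $\Sigma_b=\Sigma-vv'$. Put $\xi=H'Ku$ and $\upsilon=Mb/\sigma_b=a_1v+\xi$. Given $u$, we have $\xi\sim N(0,a_2\Sigma_b)$. The conditional law of $Mb$ therefore depends on $(K,u)$ only through $a$.

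It remains to compute $E[\det M_{SS}\mid u,\xi]$. Let $\mathcal V=(Ku)^\perp$ and $\tilde G=(I-uu'K/a_1)G$. Then
$$
M=\upsilon\upsilon'/a_1+\tilde G'K\tilde G,\qquad \tilde G=H_0+\zeta\xi',\qquad \zeta=Ku/a_2-u/a_1\in\mathcal V .
$$
Here $H_0$ is the orthogonal projection of $H$ on $\mathcal V$, which is independent of $\xi$ given $u$. Let $\tilde K$ be the compression of $K$ to $\mathcal V$, with eigenvalues $\tilde\mu_i$. In its eigenbasis, $\tilde G$ has conditionally independent rows $N(\zeta_i\xi,\Sigma_b)$.

By Cauchy–Binet, $\det M_{SS}$ is a sum of squared minors with weights $\tilde\mu_I$. Each minor uses either $|S|$ rows $I$ of $\tilde G$, or $|S|-1$ such rows together with $\upsilon'/\sqrt{a_1}$. Rotate the rows in $I$ so that only one has a nonzero mean. The expected squared minor is then $C_1+C_2|\zeta_I|^2$, where $C_1,C_2\ge0$ depend only on $(S,|I|,b,\xi,a)$. The conditional expectation is thus a nonnegative combination of
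$$
\sum_{|I|=m}\tilde\mu_I\qquad\text{and}\qquad\sum_{|I|=m}\tilde\mu_I|\zeta_I|^2,\qquad m\in\{|S|-1,|S|\}.\tag{A3}
$$

To evaluate these, let $\mathcal R=(I+\kappa K)^{-1}$ and $R_k=u'K^k\mathcal Ru$. Schur complements give
$$
\det(I+\kappa\tilde K)=\det(I+\kappa K)R_2/a_2,\qquad \zeta'(I+\kappa\tilde K)^{-1}\zeta=(R_0-R_1^2/R_2)/a_1^2 .
$$
The first expression is the generating function in $\kappa$ of the first sum in (A3). That of the second sum is $\det(I+\kappa\tilde K)\{|\zeta|^2-\zeta'(I+\kappa\tilde K)^{-1}\zeta\}$. Using $|\zeta|^2=a_0/a_1^2-1/a_2$ and $a_k=R_k+\kappa R_{k+1}$, it equals $\det(I+\kappa K)(a_2R_1-a_1R_2)/(a_1a_2^2)$. Moreover,
$$
a_2R_1-a_1R_2=\kappa\sum_{i<k}\frac{\mu_i\mu_k(\mu_i-\mu_k)^2u_i^2u_k^2}{(1+\kappa\mu_i)(1+\kappa\mu_k)} .
$$
Comparing coefficients, the sums in (A3) are $D_{m+1,1}/a_2$ and $D_{m+1,2}/(a_1a_2^2)$. Insert this in (A2), integrate over $\xi$ and $b_S$, and sum over $S$. The labels record which of the nonnegative terms is drawn. ∎

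We use Lemma A1 in two ways. First, given the labels and all $u_i^2$, the signs of the $u_i$ are independent fair coins. Second, let $Z^E_{l,h}(a)$ be the density of $\ln a=(\ln a_1,\ln a_2)$ under the measure $1_E\,\varphi D_{l,h}\,du$, with the superscript dropped for the whole space. Then
$$
P_K(E)=\sum_{l,h}\int Z^E_{l,h}F_{l,h}\;d\ln a.\tag{A4}
$$

For $\kappa>0$ put
$$
q_i=\frac{\kappa\mu_i}{1+\kappa\mu_i},\qquad s(\kappa)=\sum_iq_i,\qquad g_i=(1+\kappa\mu_i)u_i .
$$
Let $Q_\kappa$ be the law under which the $g_i$ are i.i.d. $N(0,1)$ and an independent random set $J$ contains each $i$ independently with probability $q_i$. Direct calculation gives
$$
\mu_J\,\varphi(u)\,du=\kappa^{-|J|}e^{\kappa a_1+\kappa^2a_2/2}\,Q_\kappa(J,du).\tag{A5}
$$

Call $K$ *admissible* if $d=n-1$ and $1/2\le\mu_i\nu_i\le2$ for all $i$. In that case $n^2/(20i^2)\le\mu_i\le n^2/(2i^2)$ and $s(\kappa)\asymp\min(\kappa n^2,n\sqrt\kappa,n)$.

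**Lemma A2 (Shape of the residuals).** *There is a function $\kappa=\kappa(l,a)>0$ with $|\kappa a_1+\kappa^2a_2-l|\le1/2$ that has the following property. Let $K$ be admissible, $n\ge C$, $r\ge1$ and $r_l=r+\ln l$. Let $v_i$ be real weights that may depend on $(l,\kappa)$. With $P_K$-probability at least $1-Ce^{-r}$,*

*(a)* $\ |s(\kappa)-l|\le C(\sqrt{l\,r_l}+r_l)$,

*(b)* $\ \big|\sum_iv_i(g_i^2-1)\big|\le C(\|v\|_2\sqrt{r_l}+\|v\|_\infty r_l)$.

*Proof. Step 1: choice of $\kappa$.* Let $\theta=a_2/a_1$ and $R=a_1^2/a_2$. The function $N\mapsto N-\sqrt{NR}$ vanishes at $R$ and has slope in $[1/2,1)$ beyond it. Let $N$ be the least integer above $R$ at which it exceeds $l-1/2$. Then $N\ge l$. Define $\kappa$ by $1+\kappa\theta=\sqrt{N/R}$ and put $q=\kappa\theta/(1+\kappa\theta)$. We have
$$
Nq=N-\sqrt{NR}=\kappa a_1+\kappa^2a_2\in(l-\tfrac12,l+\tfrac12],\qquad (N-R)/2=\kappa a_1+\kappa^2a_2/2 .
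$$
We also have
$$
\tbinom Nlq^l(1-q)^{N-l}\ge c/N .\tag{A6}
$$
If $N=l$, this follows from $q^N\ge1/2$. If $N>l$, then $Nq(1-q)\ge1/4$. Now apply the standard lower bound $(N+1)^{-1}\exp\{-(l-Nq)^2/(Nq(1-q))\}$ for a binomial probability.

*Step 2: a comparison problem.* Draw a dimension $m\ge1$ with probability $1/\{m(m+1)\}$ and a scale $\mu$ uniformly on $(0,n^2)$. Use the $m\times m$ matrix $\mu\,\mathrm{diag}(1+1/m,1,\dots,1)$ in (A1). Let $\bar Z_{l,h}$ be the density of $\ln a$ under the resulting mixture of the measures $\varphi D_{l,h}\,du$. The functions $F_{l,h}$ are unchanged, so $\sum\int\bar Z_{l,h}F_{l,h}\,d\ln a=1$. By (A4),
$$
P_K(E)\le\sup_{l,h,a}Z^E_{l,h}(a)/\bar Z_{l,h}(a).\tag{A7}
$$
The supremum runs over points where $Z^E_{l,h}(a)>0$. At such points $1/20\le\theta<n^2$, and $l\ge2$ if $h=2$.

To bound $\bar Z$ below, keep only $m=N$ and condition on $u/|u|$. The ratios $\theta/\mu$ and $|u|^2/R$ are then constants in $[1,1+1/N]$. The linear map from $(\ln\theta,\ln R)$ to $\ln a$ preserves area. By Stirling's formula and $R<N$, the conditional density of $\ln a$ is at least $c(\theta/n^2)(R/N)^{N/2}e^{(N-R)/2}$. Also,
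$$
D_{l,1}\ge\mu^l\tbinom{N-1}{l-1}a_1,\qquad D_{l,2}\ge\mu^{l+2}N^{-2}\tbinom{N-2}{l-2}u_1^2(|u|^2-u_1^2).
$$
Here $\mu^l\ge\theta^l/e$ and $\mu|u|^2\ge a_1/2$. For $N\ge2$, the average of $u_1^2(|u|^2-u_1^2)/|u|^4$ over directions is at least $1/(4N)$. With Step 1 and (A6), this gives
$$
\bar Z_{l,h}\ge cN^{-C}\frac\theta{n^2}\,a_1^h\,\theta^l\tbinom Nl(R/N)^{N/2}e^{(N-R)/2}
\ge cN^{-C}\frac\theta{n^2}\,a_1^h\,\kappa^{-l}e^{\kappa a_1+\kappa^2a_2/2}.
$$

*Step 3: the actual problem.* Clearly $D_{l,1}\le a_1e_l(K)$. The inner sum in $D_{l,2}$ is at most $a_2\sum_{i\in J}u_i^2$, so $D_{l,2}\le a_1a_2e_{l-1}(K)$. Every set of size $l-1$ omits some index $i\le l$, which gives $l\,e_l(K)\ge e_{l-1}(K)n^2/(20l^2)$. Since $a_2\le n^2a_1$, both types satisfy $D_{l,h}\le Cl^3a_1^he_l(K)$.

Fix $(l,a)$ and freeze $\kappa=\kappa(l,a)$. Let $f^E$ be the density of $\ln a$ under $1_EQ_\kappa$, and $f$ its density under $Q_\kappa$. By (A5),
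$$
Z^E_{l,h}/\bar Z_{l,h}\le Cl^3N^C(n^2/\theta)\,Q_\kappa(|J|=l)\,f^E(a).\tag{A8}
$$
Write $s=s(\kappa)$ and
$$
\bar q=\frac{\kappa n^2}{1+\kappa n^2},\qquad A=\frac{\kappa^2a_2}{\bar q^2},\qquad \Pi=\frac{(2+l+s)(1+1/A)}{\bar q}.
$$
Step 1 gives $A\le2l/\bar q^2$, $\ 1/(\kappa\theta)\le2l/(\bar q^2A)$ and $N\le2l\{1+1/(\kappa\theta)\}$. If $\kappa\le1$, then $n^2/\theta\le C(1+s)^2/(\kappa\theta)$. If $\kappa>1$, then $n^2/\theta\le Cs^2$. So $A$, $N$ and $n^2/\theta$ are all at most $\Pi^C$.

*Step 4: a density bound.* Let $I_0=\{1,5,25,125,625\}$. Take numbers $\eta_i\le1/4$ with $|\eta_i|\le1/4$ on $I_0$. We claim that under $\exp(\sum\eta_ig_i^2)Q_\kappa$, the density of $\ln a$ at our point is at most
$$
\Pi^C\prod_i(1-2\eta_i)^{-1/2}.\tag{A9}
$$
After normalising this measure, $(An^2/\theta,A)$ is a sum of independent vectors $\tau_i\chi^2_1$, with $\tau_i$ parallel to $(1,\mu_i/n^2)$. For $i\in I_0$, the lengths of the $\tau_i$ and their pairwise angles are bounded away from zero. The characteristic function is therefore bounded by $\prod_{i\in I_0}\{1+4(\omega'\tau_i)^2\}^{-1/4}$, whose integral over $\mathbb R^2$ is at most $C$. Passing to logarithmic coordinates multiplies the density by $A^2n^2/\theta$, which proves (A9). We use the coarea versions of these densities. They are lower semicontinuous, so the bound holds at every point.

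We apply (A9) three times, each time inserting an exponential factor that is at least one on the relevant set.

- We have $\sum q_ig_i^2=\kappa a_1+\kappa^2a_2\ge1/2$. If $\kappa n^2\le1$, take $\eta_i=q_i/(4\bar q)$, whose sum is bounded. This gives $f(a)\le C\Pi^Ce^{-1/(8\bar q)}$. The same bound is trivial if $\kappa n^2>1$.
- Let $I$ be a fixed set of $2m$ indices outside $I_0$. Then $A=\sum(q_i/\bar q)^2g_i^2\ge c_m\sum_{i\in I}g_i^2$. Taking $\eta_i=-c_m/A$ on $I$ gives $f(a)\le C_m\Pi^C(1+1/A)^{-m}$, where the exponent of $\Pi$ does not depend on $m$.
- Let $E$ be the event that (b) fails with constant $C_1$. Chernoff's argument with $\eta_i=\pm\eta v_i$ and $\eta\|v\|_\infty\le1/4$ gives $f^E(a)\le C\Pi^Ce^{-cC_1r_l}$.

*Step 5: conclusion.* Since $f^E\le f$, we may take the geometric mean of these bounds. For a large fixed $m$, this removes all powers of $1/\bar q$ and $1+1/A$ from (A8). Chernoff's bound also gives
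$$
Q_\kappa(|J|=l)\le\exp\{-(l-s)^2/(2\max(l,s))\},
$$
and hence $(2+l+s)^CQ_\kappa(|J|=l)^{1/2}\le Cl^{C}$. When (b) fails, (A8) is therefore at most $Cl^Ce^{-cC_1r_l}$. When (a) fails with constant $C_1$, the first two bounds and the remaining factor $Q_\kappa(|J|=l)^{1/2}$ give the same estimate. For $C_1$ large this is at most $Ce^{-r}$, and (A7) completes the proof. ∎

**Lemma A3 (Local limit theorem).** *Let $U=\sum_i\tau_i\chi^2_{d_i}$ have independent terms, with $d_i\in\{1,3\}$, $\tau_i\in\mathbb R^2$ and $|\tau_i|\le Cl^{-1/2}$. Suppose that its covariance $V$ has eigenvalues in $[c,C]$. As $l\to\infty$, its density at $EU+Y$ is $(1+o(1))\varphi_V(Y)$, uniformly over $|Y|\le2l^{1/10}$.*

*Proof.* By concavity of the logarithm, the characteristic function has modulus at most $(1+C|\omega|^2/l)^{-cl}$. Lyapunov's theorem and Fourier inversion show that the density of $U-EU$ is uniformly within $o(1)$ of $\varphi_V$.

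Now tilt the law by $\exp\{Y'V^{-1}(U-EU)\}$. The tilted law has the same form, with mean $EU+Y+O(|Y|^2l^{-1/2})$ and covariance $V+o(1)$. The logarithm of the normalising constant is $Y'V^{-1}Y/2+O(|Y|^3l^{-1/2})$. Apply the first conclusion to the tilted law and undo the tilt. ∎

**Proof of Proposition 1.** Take $K=K_n$. We have $LR=-n\ln(1-\varrho^2)$, where $\varrho$ is the sample correlation of $\Delta\bar z_t$ and $\bar z_{t-1}$. Let $\Xi=\bar z_1^2+\bar z_n^2$. Summation by parts and $\sum\bar z_t=0$ give
$$
\varrho^2=\frac{\{a_0/2+O(\Xi)\}^2}{\{a_0+O(\Xi/n)\}\{a_1+O(\Xi)\}}.\tag{A10}
$$
We work on the event of Lemma A2, for the finitely many weight sequences used below. The signs of the $u_i$ are fair coins and $\psi_i(t)^2\le2/n$. By Hoeffding's inequality we may therefore also assume $\Xi\le8ra_1/n$.

*Case 1: $l\ge C_0r_l$, with $C_0$ large.* Put $\delta=\sqrt{\kappa/(\kappa+4)}$. Then
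$$
\int_0^1\frac{\kappa\,dv}{\kappa+4\sin^2(\pi v/2)}=\delta .
$$
Differentiate this identity in $\kappa$ and compare sums of unimodal functions with integrals. This gives $s(\kappa)=n\delta+O(1)$ and
$$
\sum_i\frac{\nu_i}{(\kappa+\nu_i)^2}=\frac{n(1-\delta^2)^2}{8\delta}\Big\{1+O\Big(\frac1{n\delta}\Big)\Big\},\qquad
\sum_i\frac{\nu_i^2}{(\kappa+\nu_i)^2}=\frac{n(1-\delta)^2(2+\delta)}2\Big\{1+O\Big(\frac1n\Big)\Big\}.\tag{A11}
$$
The summands are the coefficients of $g_i^2$ in $a_1$ and $a_0$. The largest summand is a fraction $O(1/(n\delta))$ of the first sum and $O(1/n)$ of the second.

By Lemma A2, $n\delta=l+O(\sqrt{lr_l})$. Also, $a_1$ and $a_0$ equal the sums in (A11) up to relative errors $O(\sqrt{r_l/l})$ and $O(\sqrt{r_l/n})$. In particular $\Xi/a_0=O(r/l)$. Since $a_0\le4a_1$, (A10) gives
$$
\varrho^2=\frac{a_0}{4a_1}\{1+O(r/l)\}=\{1-(1+\delta)^{-2}\}\{1+O(\sqrt{r_l/l})\}.\tag{A12}
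$$
The first factor on the right is at most $\min(2\delta,3/4)$. Hence $LR=B_n(l)+O(\sqrt{lr_l})$, which is the claim.

*Case 2: $l<C_0r_l$.* Now $l$, $r_l$ and $s(\kappa)$ are $O(r)$, so $\kappa\le Cr^2/n^2$. Let $m=\lceil C_1r\rceil$ with $C_1$ large, and recall that $r\le n/C$. For $i>m$ we have $g_i^2/4\le u_i^2\le g_i^2$. Lemma A2(b) yields
$$
\sum_{i\le m}u_i^2\le Cr,\qquad a_0\asymp n,\qquad a_1^+:=\sum_{i>m}\mu_iu_i^2\asymp n^2/r,\qquad a_1\le Cn^2r .
$$
Split $\bar z=\bar z^-+\bar z^+$ into the frequencies $i\le m$ and $i>m$. Any sequence $z$ with mean zero satisfies $\max_tz_t^2\le2\|z\|\|\Delta z\|$, as one sees by summing the increments of $z_t|z_t|$. Thus $\max_t(\bar z_t^-)^4\le Cra_1$. Outside an event of probability $4e^{-r}$, Hoeffding's inequality gives $(\bar z_t^+)^4\le C(ra_1^+/n)^2\le Cra_1$ for $t=1,n$.

It follows that $\Xi^2\le Cra_1$, $\ \Xi/a_1\le Cr/n$ and $\Xi/n\le Cr$. By (A10), $\varrho^2\le Cr/n\le1/2$. Both $LR$ and $B_n(\hat s)$ therefore lie in $[0,Cr]$. ∎

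**Proof of Proposition 2.** Choose deterministic $\underline l\to\infty$ and $\bar l=o(n/\ln n)$ such that $l/\underline l\to\infty$ and $l/\bar l\to0$ in probability. Estimates below are uniform over $\underline l\le l\le\bar l$, and constants may depend on the polynomial $T$ introduced in Step 1.

Let $\kappa_l$ solve $s(\kappa_l)=l$ for $K=K_n$, and evaluate the $q_i$ at $\kappa_l$. Then $q_i\le C/(1+i^2/l^2)$, and $q_i\to q(v):=(1+\pi^2v^2/4)^{-1}$ when $i/l\to v$. The integrals of $q,q^2,q^3,q^4$ over $(0,\infty)$ are $1,\frac12,\frac38,\frac5{16}$. Define
$$
Y=l^{-1/2}\Big(\kappa_la_1-\sum q_i(1-q_i),\ \ \kappa_l^2a_2-\sum q_i^2\Big)'.
$$
For fixed $l$, its covariance under $Q_{\kappa_l}$ is
$$
V_l\to V=\frac18\begin{pmatrix}1&1\\1&5\end{pmatrix}.
$$
We show that under $P_{K_n}$ the first coordinate $Y_1$ converges to $N(0,1/4)$.

*Step 1: a family of perturbations.* Let $T$ be a real trigonometric polynomial. For each integer $m$, the integral $\int_0^\infty v^{-1/2+\mathrm im}q(1-q)\,dv$ is a nonzero multiple of the beta function at $(\frac54+\frac{\mathrm im}2,\frac34-\frac{\mathrm im}2)$, so it does not vanish. Hence there is a real trigonometric polynomial $T_0$ with
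$$
T(\tau)=\int_0^\infty v^{-1/2}T_0(\tau+\ln v)\,q(1-q)\,dv .
$$
Define $K^*$ by $\mu_i^*=\mu_i\exp\{i^{-1/2}T_0(\ln i)\}$ for $i\ge\sqrt{\underline l}$, and $\mu_i^*=\mu_i$ otherwise. Then $\mu_i^*/\mu_i\to1$ uniformly, so $K^*$ is admissible for large $n$.

Under $Q_{\kappa_l}$, replacing $K_n$ by $K^*$ changes the covariance of $Y$ by $O(l^{-1/2})$. It shifts the mean of $Y$ by a vector $\chi_l$, and the mean of $|J|$ by $\sqrt l\,\mathbf 1'\chi_l$. Since $\partial q_i/\partial\ln\mu_i=q_i(1-q_i)$, dominated convergence gives $\mathbf 1'\chi_l=T(\ln l)+o(1)$. The first coordinate of $\chi_l$ is the same integral with $q(1-q)$ replaced by $q(1-q)(1-2q)=-\frac v2\frac d{dv}\{q(1-q)\}$. Integrating by parts,
$$
\chi_l=\chi\big(T(\ln l),\dot T(\ln l)\big)+o(1),\qquad \chi(\xi)=\big(\tfrac14\xi_1+\tfrac12\xi_2,\ \tfrac34\xi_1-\tfrac12\xi_2\big)',\tag{A13}
$$
where $\dot T$ is the derivative of $T$.

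*Step 2: the perturbation preserves the order of the model size.* We first show the following for admissible $K$. For every $\epsilon>0$ there is an $m$ such that, with probability at least $1-\epsilon$, the indices $i\in[l/m,ml]$ carry more than two thirds of $a_1$.

Apply Lemma A2 with a fixed large $r$. If $l$ exceeds a large constant $l_0$, then $s(\kappa)\asymp l$. Each weight $\mu_i/(1+\kappa\mu_i)^2$ is then a fraction $O(1/l)$ of the total, and the weights outside $[l/m,ml]$ sum to a fraction $O(1/m)$. Part (b) gives the claim. If $l\le l_0$, then $\kappa n^2$ is bounded. The inequality $\kappa a_1(1+\kappa n^2)\ge1/2$ gives $a_1\ge cn^2$, while (b) gives $\sum_{i>m}\mu_iu_i^2\le Cn^2/m$. Here the constants depend on $r$ and $l_0$. The claim again follows.

Now solve (A1) for $K_n$ and $K^*$ with the same $G$ and $\bar w$, and put $e=G\hat b$ and $e^*=G\hat b^*$. Monotonicity of the subdifferential gives $(K_ne-K^*e^*)'(e-e^*)\le0$. Hence
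$$
\|e-e^*\|_{K^*}\le\max_i|1-\mu_i/\mu_i^*|\;\|e\|_{K^*},\qquad\text{where }\|e\|^2_{K^*}=e'K^*e .
$$
The two probability vectors $(\mu_iu_i^2/a_1)_i$ are therefore $o(1)$ apart in $\ell_1$. So the two intervals that carry two thirds of their mass must intersect, and $l^*/l$ is bounded away from zero and infinity in probability.

Consequently $\underline l\le l\le\bar l$ with probability tending to one under both laws. Apply Lemma A2 with $r=\ln\underline l$. Since $ds/d\ln\kappa\asymp l$ near $\kappa_l$, part (a) gives $\kappa/\kappa_l=1+O(\sqrt{\ln l/l})$ under both laws. Part (b) then gives $|Y|\le C\sqrt{\ln l}$. The event
$$
\mathcal E=\{\underline l\le l\le\bar l,\ |Y|\le l^{1/10}\}
$$
thus has probability tending to one under both $P_{K_n}$ and $P_{K^*}$.

*Step 3: the likelihood ratio.* Let $L=Z^*_{l,h}(a)/Z_{l,h}(a)$, where $Z^*$ refers to $K^*$. The functions $F_{l,h}$ are the same for both problems, so (A4) gives
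$$
E_{K_n}[L;\mathcal E]=P_{K^*}(\mathcal E)\to1.\tag{A14}
$$

Evaluate both densities with (A5) at $\kappa=\kappa_l$, expanding $D_{l,h}$ over $i$ or over pairs $(i,k)$. Each term is a product of three factors, apart from a factor common to both problems.

- The first is a coefficient, $q_i^2(1-q_i)/\kappa$ for $h=1$ and $q_iq_k(q_i-q_k)^2/\kappa^2$ for $h=2$. These coefficients are nonnegative and sum to $(1+o(1))(l/\kappa)^h/8$ in both problems.
- The second is the probability that $J$ has $l-h$ elements among the remaining indices.
- The third is the density of $Y$ with $\chi^2_1$ replaced by $\chi^2_3$ at the $h$ distinguished indices.

For the second factor we use the local limit theorem for a sum $S$ of independent Bernoulli variables with standard deviation $\varsigma$. It states that $\sup_k|\varsigma P(S=k)-\varphi((k-ES)/\varsigma)|\le C/\varsigma$ (Platonov (1980)). Here $\varsigma^2\sim l/2$. For the third factor we use Lemma A3. The distinguished indices change the mean and covariance of $Y$ by $O(l^{-1/2})$, which is negligible on $\mathcal E$. Uniformly on $\mathcal E$, therefore,
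$$
L=(1+o(1))\exp\big\{\chi_l'V_l^{-1}Y-\tfrac12\chi_l'V_l^{-1}\chi_l-(\mathbf 1'\chi_l)^2\big\}.\tag{A15}
$$

*Step 4: identification of the limit.* Apply (A14) and (A15) with $T=\pm m\cos$ and $T=\pm m\sin$, for each fixed $m$. The map $\chi$ is invertible, so every exponential moment of $|Y|$ on $\mathcal E$ is bounded for large $n$. Hence $Y$ is tight and $L1_{\mathcal E}$ is uniformly integrable.

Let $(\tau,Y_\infty)$ be a subsequential weak limit of $(\ln l\bmod2\pi,\,Y)$. With $\chi=\chi(\xi)$, define
$$
\Gamma(\tau,\xi)=E\big[\exp\{\chi'V^{-1}Y_\infty-\tfrac12\chi'V^{-1}\chi-(\mathbf 1'\chi)^2\}\,\big|\,\tau\big].
$$
This function is nonnegative, almost surely continuous in $\xi$, and equal to one at $\xi=0$. By (A13)–(A15),
$$
E\,\Gamma\big(\tau,(T(\tau),\dot T(\tau))\big)=1\quad\text{for every trigonometric polynomial }T.\tag{A16}
$$

Fix $\xi$ and an arc $I$ whose endpoints are not atoms of $\tau$. Cut $I$ into short arcs, again avoiding atoms. On each short arc take the affine function with slope $\xi_2$ and midpoint value $\xi_1$, and take zero off $I$. Smooth this function near the cut points and approximate it in $C^1$ by trigonometric polynomials. This produces a sequence $T$ along which $(T(\tau),\dot T(\tau))\to\xi1_I(\tau)$ in probability.

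Fatou's lemma and (A16) now give $E[\Gamma(\tau,\xi);\tau\in I]\le P(\tau\in I)$. As $I$ and $\xi$ are arbitrary, almost surely $\Gamma(\tau,\cdot)\le1$. Equality in (A16) then forces $\Gamma(\tau,(T(\tau),\dot T(\tau)))=1$ almost surely, simultaneously for all $T$ with rational coefficients. These arguments are dense in $\mathbb R^2$, so $\Gamma\equiv1$.

This identifies the moment generating function of $Y_\infty$ as that of $N(0,V+2V\mathbf 1\mathbf 1'V)$. The first coordinate has variance $\frac18+2\cdot\frac1{16}=\frac14$.

*Step 5: conclusion.* Since $\sum q_i(1-q_i)\sim l/2$, the quantity $a_1$ equals the first sum in (A11) at $\kappa_l$ times $1+2Y_1l^{-1/2}+o_p(l^{-1/2})$. By Case 1 of the previous proof, $a_0$ equals the second sum at $\kappa_l$ up to a relative error $O_p(\sqrt{\ln l/n})$. This error is $o_p(l^{-1/2})$. The first equality in (A12) gives
$$
\varrho^2=\{1-(1+l/n)^{-2}\}\{1-2Y_1l^{-1/2}+o_p(l^{-1/2})\}.
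$$
Hence $LR=B_n(l)-4\sqrt l\,Y_1+o_p(\sqrt l)$, which proves (i).

For (ii), apply (i) to least squares along arbitrary sequences $s\in[\underline l-1,\bar l]$. With $z_\alpha$ the upper normal quantile, this gives $cv_\alpha(n,s)=B_n(s)+2\sqrt s\,\{z_\alpha+o(1)\}$ uniformly on that range. Combining this with (i) proves (ii). ∎

**Remark A1.** We verify the example of Remark 2. Let $G^{(j)}$ be the column of $G$ for regressor $j$. The optimality conditions give $\sigma\max_j|G^{(j)\prime}Ku|\le\lambda/2$, with equality if $\hat s\ge1$. Also $|Ku|^2=a_2$ and $\sigma\ge1$.

Since $p\ge2n$, the smallest singular value of the regressor block of $G$ is at least $c\sqrt p$ with probability tending to one. Hence $a_2\le C\lambda^2=o(n^4)$. The first paragraphs of Step 2 do not use the hypothesis on $\hat s$, and they show that bounded $l$ forces $a_2\ge cn^4$. So $l\to\infty$.

Next, $\max_j|G^{(j)}|=O_p(\sqrt n)$ and $\sigma\le1+\|y-\bar y\|^2/\lambda=O_p(n^{1/10})$. Thus $1/a_2=O_p(n^{-13/5})$. Lemma A2(a) gives $a_2\le2l/\kappa^2\le Cn^4/l^3$, so $l=O_p(n^{7/15})$.

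**Proof of Proposition 3.** Apply Proposition 1 at every grid point with $r=\{c_n\ln(2|\Lambda_n|)\}^{1/2}$. Then $|\Lambda_n|e^{-r}\to0$ and $r=o(c_n)$. With probability tending to one, $LR=B_n(\hat s)+o(\hat s+c_n)$ uniformly over the grid. The function $B_n$ is increasing, satisfies $s\le B_n(s)\le2s$ for $s\le n$, and is asymptotic to $2s$ when $s=o(n)$. Parts (i) and (ii) follow.

In (iii), the sample second moments of $(\Delta\hat z_t,\hat z_{t-1})$ have the same limits as those of $(\Delta z_t,z_{t-1})$. Hence $LR/n\to\ln\{2/(1+\rho)\}>0$ in probability, while the threshold is $o_p(n)$. ∎

**Proof of Proposition 4.** Let $\tilde z$ be the least squares residual and $\sigma\ge\sigma_*$ its normalising scale. Comparing the objective (2) at $\hat\beta$ and at $\tilde\beta$ gives $\|\hat z-\tilde z\|^2\le\lambda p=o(n\sigma^2)$.

Case 1 in the proof of Proposition 1 applies to $\tilde z$ with $\hat s=p$. It gives $a_0\asymp n$, $a_1\ge cn$ and $\Xi=o_p(n)$. Replacing $\tilde z$ by $\hat z$ changes $\sqrt{a_0}$, $\sqrt{a_1}$ and $\sqrt\Xi$ by $o(\sqrt n)$. By (A10), it changes $\varrho^2$ by a factor $1+o_p(1)$. The result follows from (A12). ∎
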